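\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Pr}[1]{\mathbb{P}\left\{ #1 \right\}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tran}{\mathsf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Hanson-Wright inequality for read-$k$ families]{Hanson-Wright inequality for sub-gaussian read-$k$ families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Hanson-Wright inequality for centered sub-gaussian random variables that form a
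read-$k$ family: they are arbitrary functions of independent inputs, and each input is used by
at most $k$ of them. The square $K^2$ of the sub-gaussian norm is replaced by $kK^2$, and this
dependence on $k$ is optimal. Only the marginal distributions have to be sub-gaussian.
The result holds, more generally, whenever the joint distribution satisfies Shearer's entropy
inequality up to a factor $k$. We apply it to statistics of the rows and columns of a random
matrix, and to random permutations.
\end{abstract}

\maketitle

\section{Hanson-Wright inequality without independence}

Hanson-Wright inequality \cite{HW, W}, in the form given by Rudelson and Vershynin
\cite[Theorem~1.1]{RV}, controls the deviations of a quadratic form in independent sub-gaussian
random variables. Here we replace independence by an entropy condition which allows every
coordinate to depend on every other one.

The main example is the following. Random variables $X_1,\ldots,X_n$ form a
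\emph{read-$k$ family} if
\begin{equation}\label{eq: read}
X_i = f_i\big( (U_j)_{j \in I_i} \big), \qquad i = 1,\ldots,n,
\end{equation}
where $U_1,\ldots,U_N$ are independent and each index $j$ lies in at most $k$ of the sets $I_i$.
The functions $f_i$ are only assumed measurable, and the sets $I_i$ may have any size.
For instance, let $X_i$ be any function of the edges at the vertex $i$ of a random graph with
independent edges. This is a read-$2$ family, although any two of its members share an input.

To state the general condition, let $\mu$ be the law of $X = (X_1,\ldots,X_n)$.
For a probability measure $\nu \ll \mu$, let $D(\nu) = D(\nu \,\|\, \mu)$ be its relative entropy.
For $S \subseteq [n]$, let $D_S(\nu)$ be the relative entropy between the laws of
$X_S = (X_i)_{i \in S}$ under $\nu$ and under $\mu$.
We say that $X$ satisfies \emph{Shearer's inequality with constant $k \ge 1$} if
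\begin{equation}\label{eq: Shearer}
\E_S D_S(\nu) \le k \delta \, D(\nu) \qquad \text{for all } \nu \ll \mu \text{ and } \delta \in (0,1),
\end{equation}
where $S$ contains each index independently with probability $\delta$.

Every read-$k$ family has this property. This is a form of Shearer's lemma \cite{CGFS},
and the argument is short. Reweight the law of $(U_j)$ by the density $(d\nu/d\mu)(X)$.
The chain rule gives $D(\nu) = \sum_j h_j$, where $h_j$ is the conditional relative entropy of $U_j$
given $U_1,\ldots,U_{j-1}$. By convexity, $h_j$ can only decrease if we condition on fewer variables.
Hence $D_S(\nu) \le \sum_{j \in T} h_j$ for $T = \bigcup_{i \in S} I_i$, and it remains to note
that $\Pr{j \in T} \le k\delta$.

We write $\|\xi\|_{\psi_2} = \inf\{K>0 : \E \exp(\xi^2/K^2) \le 2\}$ for the sub-gaussian norm,
and $\|A\|$, $\|A\|_\HS$ for the operator and Hilbert-Schmidt norms. The letters $C, C_0, c$ stand for
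positive absolute constants, and $a \lesssim b$ means $a \le Cb$.

\begin{theorem}[Hanson-Wright inequality under Shearer's inequality]\label{thm: main}
Let $X = (X_1,\ldots,X_n)$ satisfy Shearer's inequality with constant $k$; for example, let it be
a read-$k$ family. Assume that $\E X_i = 0$ and $\|X_i\|_{\psi_2} \le K$ for all $i$.
Then for every real $n \times n$ matrix $A$ and every $t \ge 0$,
$$
\Pr{ |X^\tran A X - \E X^\tran A X| > t }
\le 2 \exp \Big[ -c \min \Big( \frac{t^2}{k^2 K^4 \|A\|_\HS^2}, \frac{t}{k K^2 \|A\|} \Big) \Big].
$$
\end{theorem}

Independent random variables form a read-$1$ family, so this contains \cite[Theorem~1.1]{RV}.

\begin{remark}[Optimality]\label{rem: optimal}
Neither power of $k$ can be lowered. Let $X$ be obtained from a standard normal vector $g$ by repeating
each coordinate $k$ times, and let $A = B \otimes (k^{-1} \one \one^\tran)$ with $B$ symmetric and
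$\one = (1,\ldots,1) \in \R^k$. Then $A$ and $B$ have the same two norms, while
$X^\tran A X = k \, g^\tran B g$.

It is also not enough to assume \eqref{eq: Shearer} in the limit $\delta \to 0$, where it becomes
\begin{equation}\label{eq: singletons}
\sum_i D_{\{i\}}(\nu) \le k D(\nu).
\end{equation}
By duality, \eqref{eq: singletons} is the inequality
$\E \prod_i e^{f_i(X_i)} \le \prod_i (\E e^{k f_i(X_i)})^{1/k}$, which suffices for linear forms.
Take independent symmetric signs $\varepsilon_0,\ldots,\varepsilon_m$, and put
$X_{2i-1} = \varepsilon_i$ and $X_{2i} = \varepsilon_0 \varepsilon_i$.
The last inequality holds with $k=2$, as one sees by conditioning on $\varepsilon_0$.
However, $\sum_i X_{2i-1} X_{2i} = \varepsilon_0 m$ has fluctuations of order $m$ rather than $\sqrt{m}$.
\end{remark}

\begin{remark}[Related results]
For independent coordinates, recent refinements of \cite{RV} concern sharp numerical constants
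\cite{Sharp} and coefficients in Banach spaces \cite{ALM, BMM}. We do not pursue these directions.

For dependent coordinates, Adamczak \cite{A} derived Hanson-Wright inequality from the convex
concentration property. That property can fail to be dimension-free even for independent sub-gaussian
variables, see \cite{HT}. There are further results for weakly dependent spin systems \cite{GSS, AKPS},
for Bernoulli variables conditioned on their sum \cite{AP}, and for permutation statistics \cite{ZXDH}.
Hypotheses of Dobrushin type, like the decoupling in \cite{RV}, rely on good conditional distributions,
which a read-$k$ family need not have. For example, independent signs $\varepsilon_j$ together with the
products $\varepsilon_j \varepsilon_{j+1}$ form a read-$3$ family, and once the products are known,
a single sign determines all the others.

For read-$k$ families, concentration of \emph{sums} is known from Finner's inequality \cite{F} and from
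the work of Gavinsky, Lovett, Saks and Srinivasan \cite{GLSS}, who also use Shearer's lemma.
Together with the result of Hsu, Kakade and Zhang \cite{HKZ}, it bounds the upper tail of $X^\tran A X$
for positive-semidefinite $A$, but only above the level $CkK^2 \tr A$, not around the mean.
To our knowledge, Theorem~\ref{thm: main} is new already for read-$2$ families.
\end{remark}

The idea of the proof is that a quadratic form can be estimated accurately from a very noisy observation
of $X$. By \eqref{eq: Shearer}, this observation retains at most half of any relative entropy.
So a deviation that can be produced at entropy cost $p$ can nearly be produced at cost $p/2$, and we iterate.
This works for bounded variables. For unbounded ones, we match the size of the variables against
the size of the eigenvalues of $A$.

Several tools are borrowed. The comparison with erasures in Step~2 is due to Samorodnitsky \cite{Sam} and
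Polyanskiy and Wu \cite{PW}, and Step~3 is a discrete version of Herbst's argument, see \cite{L}.
The normal perturbation in Step~1 comes from the PAC-Bayesian method \cite{AC, Ade}, used here in terms of
mutual information as in \cite{RZ}. The truncated logarithm in Step~6 is modeled on Catoni's
estimator \cite{Cat}. We prove the versions that we need.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
We may take $K=1$ and $A$ symmetric. By the data processing inequality, \eqref{eq: Shearer} is preserved
when each $X_i$ is replaced by a function of $X_i$. Approximating $X_i$ in $L^2$ by its conditional
expectations on finite partitions of its range, we may therefore assume that $X$ takes finitely many values.

We write $\E_\nu$ for expectations in which $X$ has law $\nu$, and $\E = \E_\mu$.
The standard normal vector $G \in \R^n$ and the random set $S$ are always independent of $X$ and of each other.
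We will often use the variational formula
\begin{equation}\label{eq: Gibbs}
\log \E e^{H} = \sup_\nu \big[ \E_\nu H - D(\nu) \big].
\end{equation}
Our goal is to prove that if
\begin{equation}\label{eq: normalization}
p \ge 1, \qquad k \|A\| \le 1, \qquad k^2 \|A\|_\HS^2 \le p,
\end{equation}
then
\begin{equation}\label{eq: goal}
\E_\nu X^\tran A X - \E X^\tran A X \lesssim p \qquad \text{whenever } D(\nu) \le p.
\end{equation}
Unless we say otherwise, the estimates below hold for every $\nu \ll \mu$.

\medskip
{\bf Step 1: consequences of the inequality for single coordinates.}
Dividing \eqref{eq: Shearer} by $\delta$ and letting $\delta \to 0$ gives \eqref{eq: singletons}.
Applying \eqref{eq: Gibbs} to each coordinate, we get for arbitrary functions $f_i$ that
\begin{equation}\label{eq: additive}
\E_\nu \sum_i f_i(X_i) \le D(\nu) + \frac{1}{k} \sum_i \log \E e^{k f_i(X_i)}.
\end{equation}
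We will apply this to the centered truncations
$$
X_i[s,t] = X_i \one_{\{s < |X_i| \le t\}} - \E X_i \one_{\{s < |X_i| \le t\}}, \qquad 0 \le s \le t \le \infty.
$$
Since $\E e^{X_i^2} \le 2$, we have $\E X_i^2 e^{X_i^2/4} \one_{\{|X_i|>s\}} \le 8 e^{-s^2/2}$.
Consequently $\zeta = X_i[s,t]$ satisfies $\E \zeta^2 e^{\zeta^2/8} \lesssim e^{-s^2/2}$.

Say that a function $\xi_i$ of $X_i$ has \emph{type} $\theta \in (0,1]$ if
$$
\E \xi_i = 0 \quad \text{and} \quad \E \xi_i^2 e^{\xi_i^2/8} \le C_0 \theta.
$$
A vector $\xi = (\xi_i(X_i))_{i \le n}$ has type $\theta$ if all its coordinates do. Put
$$
\theta_l = 2^{-7l}, \qquad l = 0,1,2,\ldots
$$
We fix $C_0$ so that $X_i[l,t]$ has type $\theta_{l+1}$ for all integers $l \ge 0$ and all $t \ge l$.
In particular, $X$ has type $1$.

If $\xi_i$ has type $\theta$, then
\begin{equation}\label{eq: psi}
\log \E e^{t \xi_i} \lesssim \varphi_\theta(t) := \theta t^2 + \min(t^2,t^4), \qquad t \in \R.
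\end{equation}
For $|t| \le 1$ this follows from Taylor's formula and $|\xi_i| \le 2 + \xi_i^2/8$.
For $|t|>1$ it follows from $t\xi_i \le 2t^2 + \xi_i^2/8$.
By \eqref{eq: additive} and \eqref{eq: Gibbs}, a vector of type $1$ thus satisfies
$\log \E e^{\ip{v}{\xi}} \lesssim k \|v\|_2^2$ for all $v \in \R^n$, and so
\begin{equation}\label{eq: fourth}
\E \ip{v}{\xi}^4 \lesssim k^2 \|v\|_2^4.
\end{equation}
Next, suppose that $\xi_i$ has type $\vartheta_i$, and let $c_i \in [0,1]$. Then
$\log \E e^{c_i \xi_i^2/8} \lesssim c_i \vartheta_i$, and \eqref{eq: additive} gives
\begin{equation}\label{eq: squares}
\E_\nu \sum_i c_i \xi_i^2 \lesssim k D(\nu) + \sum_i c_i \vartheta_i.
\end{equation}

Now let $\xi$ have type $\theta$ and vanish outside a fixed set of coordinates $J$.
Let $B$ be an $n \times n$ matrix with $\|Be_i\|_2 \le b$ for $i \in J$, and let $w = w(X) \in \R^n$
be arbitrary. We claim that
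\begin{equation}\label{eq: PAC}
\begin{split}
\E_\nu \ip{B\xi}{w} \le D(\nu) + \frac12 \E_\nu \|w\|_2^2
&+ \frac{C}{k} \sum_{i \in J} \E_\nu \varphi_\theta \big( k (B^\tran w)_i \big) \\
&+ C k \big( \theta + \min(1, k^2 b^2) \big) \|B\|_\HS^2.
\end{split}
\end{equation}
Let $X$ have law $\nu$, put $W = w + G$, and let $\nu^W$ be the conditional law of $X$ given $W$.
The mean of $D(\nu^W)$ equals $D(\nu)$ plus the mutual information of $X$ and $W$.
This information is at most the mean relative entropy of $N(w,I)$ with respect to $N(0,I)$,
which is $\frac12 \E_\nu \|w\|_2^2$.
Since $\E_\nu \ip{B\xi}{w} = \E_\nu \ip{\xi}{B^\tran W}$, we can apply \eqref{eq: additive} to $\nu^W$,
use \eqref{eq: psi} and average over $W$. This gives
$$
\E_\nu \ip{B\xi}{w} \le D(\nu) + \frac12 \E_\nu \|w\|_2^2
+ \frac{C}{k} \sum_{i \in J} \E_\nu \varphi_\theta \big( k (B^\tran w)_i + k (B^\tran G)_i \big).
$$
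Now \eqref{eq: PAC} follows, because $\varphi_\theta(s+t) \le 16 (\varphi_\theta(s) + \varphi_\theta(t))$
and $(B^\tran G)_i \sim N(0, \|Be_i\|_2^2)$.

Finally, let $\tau \ge \|B\|$. Apply \eqref{eq: PAC} to the matrix $B' = cB/(\tau \sqrt{k})$ and to $w = B'\xi$.
Since $\varphi_\theta(t) \le 2t^2$, the third term on the right is at most $\frac14 \E_\nu \|w\|_2^2$ when $c$
is small enough. Moving the second and third terms to the left, we obtain
\begin{equation}\label{eq: norm}
\E_\nu \|B\xi\|_2^2 \lesssim k \tau^2 D(\nu) + k \big( \theta + \min(1, k b^2/\tau^2) \big) \|B\|_\HS^2.
\end{equation}

\medskip
{\bf Step 2: a noisy observation loses half of the entropy.}
Let $y = (y_i(X_i))_{i \le n}$ satisfy $|y_i| \le R$, and put $\sigma^2 = 32 k R^2$.
Let $S$ contain each index independently with probability $1/(4k)$. We observe
$$
O = (y + \sigma G, \; S, \; X_S).
$$
We will show that for every function $F$ of $O$ for which the expectations are finite,
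\begin{equation}\label{eq: half}
\E_\nu F \le \frac12 D(\nu) + \log \E e^F.
\end{equation}

Consider one coordinate first. Let $q_x$ be the density of $N(y_i(x),\sigma^2)$. For a signed measure $\rho$ on the
range of $X_i$, write $q_\rho = \sum_x \rho(x) q_x$. Suppose that $\rho$ has total mass zero, and that $\pi$ is a
probability measure with $\rho \ll \pi$. Then $q_\rho = \sum_x \rho(x)(q_x - q_\pi)$, and by Cauchy-Schwarz inequality,
$$
\int \frac{q_\rho^2}{q_\pi}
\le \Big( \sum_x \frac{\rho(x)^2}{\pi(x)} \Big) \max_x \int \frac{(q_x - q_\pi)^2}{q_\pi}
\le \frac{1}{4k} \sum_x \frac{\rho(x)^2}{\pi(x)}.
$$
In the last step we used convexity in $\pi$ and the bound
$\int (q_x - q_{x'})^2/q_{x'} \le e^{4R^2/\sigma^2} - 1 \le 1/(4k)$.
For probability measures $\alpha \ll \beta$, Taylor's formula gives
$$
D(\alpha \,\|\, \beta) = \int_0^1 (1-t) \sum_x \frac{(\alpha(x)-\beta(x))^2}{t\alpha(x) + (1-t)\beta(x)} \, dt,
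$$
and similarly for densities. Hence $D(q_\alpha \,\|\, q_\beta) \le D(\alpha \,\|\, \beta)/(4k)$.
The $i$-th component $O_i$ of the observation also reveals $X_i$ with probability $1/(4k)$.
Altogether, the laws of $O_i$ produced by $\alpha$ and $\beta$ have relative entropy at most
$D(\alpha \,\|\, \beta)/(2k)$. This is exactly the value for the erasure $O_i'$, which reveals $X_i$ with
probability $1/(2k)$ and otherwise reveals nothing.

Now replace $O_1,\ldots,O_n$ by $O_1',\ldots,O_n'$, one at a time. At the $i$-th replacement, use the chain rule,
taking for $\alpha$ and $\beta$ the conditional laws of $X_i$ given the other $n-1$ components under $\nu$ and $\mu$.
We see that the relative entropy between the two laws of the whole observation does not decrease.
After the last replacement it is at most $D(\nu)/2$, by \eqref{eq: Shearer} with $\delta = 1/(2k)$.
The variational formula for the law of $O$ now yields \eqref{eq: half}.

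\medskip
{\bf Step 3: estimation implies concentration.}
Let $H$ and $V \ge 0$ be functions of $X$. Suppose that for every $0 < \lambda \le \lambda_0$ there is a function $F$
of $O$ such that
\begin{equation}\label{eq: estimator}
\E [F \mid X] \ge \lambda H - \lambda^2 V, \qquad \log \E [e^F \mid X] \le \lambda H + \lambda^2 V.
\end{equation}
Suppose also that $\E_\nu V \le v_0 + D(\nu)/(10\lambda_0^2)$ for all $\nu$. We claim that
\begin{equation}\label{eq: Herbst}
\log \E e^{\lambda_0 (H - \E H)} \le 6 v_0 \lambda_0^2.
\end{equation}

Put $M(t) = t^{-1} \log \E e^{tH}$. By \eqref{eq: estimator} and \eqref{eq: Gibbs},
$$
\log \E e^F \le \lambda^2 v_0 + \sup_\nu \big[ \lambda \E_\nu H - 0.9 D(\nu) \big]
= \lambda^2 v_0 + \lambda M(\lambda/0.9).
$$
On the other hand, $\E_\nu F \ge \lambda \E_\nu H - \lambda^2 v_0 - 0.1 D(\nu)$. Thus \eqref{eq: half} gives
$$
\lambda \E_\nu H - 0.6 D(\nu) \le 2\lambda^2 v_0 + \lambda M(\lambda/0.9).
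$$
Taking the supremum over $\nu$, we get $M(\lambda/0.6) \le M(\lambda/0.9) + 2\lambda v_0$.
We sum this over $\lambda = (2/3)^j \lambda_0$, $j \ge 0$. Since $M$ is nondecreasing and $M(0+) = \E H$,
we arrive at \eqref{eq: Herbst}.

\medskip
{\bf Step 4: decomposition of the quadratic form.}
From now on we assume \eqref{eq: normalization}. Let $r_i = \|Ae_i\|_2$, so that $k^2 \sum_i r_i^2 \le p$.
Let $l_i \in \{0,1,\ldots,\infty\}$ be the number of integers $l \ge 1$ with $k^3 r_i^2 \le \theta_l$.
We split $X = \tilde{X} + u$, where
$$
\tilde{X}_i = X_i[0,l_i], \qquad u_i = X_i[l_i,\infty].
$$
If $l_i = \infty$ then $u_i = 0$. Otherwise $u_i$ has type $\theta_{l_i+1} < k^3 r_i^2$.
For $D(\nu) \le p$, we therefore get $\E_\nu \|u\|_2^2 \lesssim kp$ from \eqref{eq: squares}.
Also, $\E_\nu \|AX\|_2^2 \lesssim p/k$ by \eqref{eq: norm} with $\tau = 1/k$.
Since $X^\tran A X - \tilde{X}^\tran A \tilde{X} = 2\ip{AX}{u} - \ip{Au}{u}$, it follows that
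\begin{equation}\label{eq: truncation}
\E_\nu \big| X^\tran A X - \tilde{X}^\tran A \tilde{X} \big| \lesssim p \qquad \text{for } D(\nu) \le p.
\end{equation}

For $l \ge 0$, define vectors $y^l$ and $z^l$, and for $l \ge 1$ a vector $x^l$, by
$$
y^l_i = X_i[0, \min(l,l_i)], \qquad z^l = \tilde{X} - y^l, \qquad x^l = y^l - y^{l-1}.
$$
The vector $y^l$ has type $1$, and the coordinates of $x^l$ and $y^l$ are bounded by $2l$ in absolute value.
The vectors $x^l$ and $z^l$ have type $\theta_l$, and they vanish outside the set
$$
J_l = \{ i : k^3 r_i^2 \le \theta_l \}.
$$

Let $P_l$, $l \ge 0$, be the spectral projection of $A$ for the eigenvalues whose absolute values
lie in $(2^{-l-1}/k, \, 2^{-l}/k]$. Put $A_l = AP_l$ and $B_l = \sum_{m \ge l} A_m$; thus $B_0 = A$.
Both $B = A_l$ and $B = B_l$ are symmetric and satisfy
\begin{equation}\label{eq: B}
\|B\| \le 2^{-l}/k, \qquad \|Be_i\|_2 \le r_i \quad \text{for all } i.
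\end{equation}
We expand $\tilde{X}^\tran A_m \tilde{X}$ using $\tilde{X} = y^m + z^m$, and we write
$\ip{A_m y^m}{y^m} = \sum_{l=1}^m \ip{A_m x^l}{y^l + y^{l-1}}$. Summing over $m$ gives the finite decomposition
\begin{equation}\label{eq: decomposition}
\tilde{X}^\tran A \tilde{X}
= \sum_{l \ge 1} \ip{B_l x^l}{y^l + y^{l-1}}
+ 2 \sum_{l \ge 1} \ip{A_l y^l}{z^l}
+ \sum_{l \ge 0} \ip{A_l z^l}{z^l}.
\end{equation}
We will show that the first sum is concentrated and the other two are small on average.

\medskip
{\bf Step 5: the coordinates of a linear image.}
Fix $l \ge 1$. Let $B$ be a symmetric matrix satisfying \eqref{eq: B}, and let $y$ be a vector of type $1$ with
$|y_i| \le 2l$. We use the observation from Step~2 with $R = 2l$, so $\sigma^2 = 128 k l^2$.
We claim that there is a vector $d = d(X)$ such that
\begin{equation}\label{eq: box}
|(By)_i| \le 2^l \sigma r_i + d_i \quad \text{for all } i, \qquad
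k \E_\nu \|d\|_2^2 \lesssim l^2 4^{-l} \big( D(\nu) + p \big).
\end{equation}

Take $d_i = (|(By)_i| - 2^l \sigma r_i)_+$. Then $\|d\|_2 = \Phi(y)$, where $\Phi(v)$ is the Euclidean distance
from $Bv$ to the box $\prod_i [-2^l \sigma r_i, 2^l \sigma r_i]$.
The function $\Phi$ is convex and $\tau$-Lipschitz, with $\tau = 2^{-l}/k$.
Put $H = \E_G \Phi(y + \sigma G)$, so that $H \ge \Phi(y)$.
By Gaussian concentration, $F = \lambda \Phi(y + \sigma G)$ satisfies \eqref{eq: estimator} with the constant
$V = \sigma^2 \tau^2/2$, for every $\lambda > 0$. Step~3 gives
$\log \E e^{\lambda (H - \E H)} \le 3 \sigma^2 \tau^2 \lambda^2$ for all $\lambda>0$.
Hence $\E \exp \big( c (H - \E H)_+^2/(\sigma\tau)^2 \big) \le 2$, and \eqref{eq: Gibbs} implies
$$
\E_\nu \|d\|_2^2 \le \E_\nu H^2 \lesssim (\E H)^2 + \sigma^2 \tau^2 \big( D(\nu) + 1 \big).
$$
To bound $\E H$, we use $(|s|-t)_+^2 \le s^4/t^2$ and \eqref{eq: fourth}:
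$$
(\E H)^2 \le \E \Phi(y + \sigma G)^2
\le \sum_{i : \, r_i > 0} \frac{\E \ip{Be_i}{y + \sigma G}^4}{4^l \sigma^2 r_i^2}
\lesssim 4^{-l} \sigma^2 \sum_i r_i^2.
$$
Since $k^2 \sum_i r_i^2 \le p$ and $p \ge 1$, this proves \eqref{eq: box}.

\medskip
{\bf Step 6: the small eigenvalues.}
Fix $l \ge 1$, and let $B = B_l$, $x = x^l$, $y = (y^l + y^{l-1})/2$ and $H = \ip{x}{By}$.
The vector $y$ has type $1$ because the function $t^2 e^{t^2/8}$ is convex, and $|y_i| \le 2l$.
So we may use the observation and the conclusion of Step~5.

Let $\chi(t)$ be the point of $[-1/2,1/2]$ nearest to $t$. For all real $t$,
$$
\log(1+\chi(t)) \ge t - t^2 \quad \text{and} \quad \chi(t) \le t + t^2.
$$
Our estimator of $\lambda H$ is
$$
F = \sum_{i \in S} \log \big( 1 + \chi(4k x_i v_i) \big), \qquad \text{where } v = \lambda B (y + \sigma G).
$$
It is a function of $O$. Let $\Delta = \diag(x_1,\ldots,x_n)$. Averaging over $S$, we find
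$$
\E_S F \ge \ip{x}{v} - 4k \|\Delta v\|_2^2, \qquad
\log \E_S e^F \le \ip{x}{v} + 4k \|\Delta v\|_2^2.
$$
Here $\ip{x}{v} = \lambda H + \lambda \sigma \ip{Bx}{G}$ and
$\|\Delta v\|_2^2 \le 2\lambda^2 \|\Delta B y\|_2^2 + 2 \lambda^2 \sigma^2 \|\Delta B G\|_2^2$.
To average over $G$, we use Cauchy-Schwarz inequality and the bound
$\E \exp \|LG\|_2^2 \le \exp(2\|L\|_\HS^2)$, which holds for matrices with $\|L\| \le 1/2$.
We obtain \eqref{eq: estimator} with
$$
V = \sigma^2 \|Bx\|_2^2 + 8k \|\Delta B y\|_2^2 + 16 k \sigma^2 \sum_i x_i^2 r_i^2,
$$
provided that $16 k \lambda^2 \sigma^2 \|\Delta B\|^2 \le 1/4$.
Since $k \sigma^2 \|\Delta B\|^2 \lesssim l^4 4^{-l} \lesssim 2^{-l}$, this holds for all $\lambda \le c \, 2^{l/2}$.

Let us estimate the three parts of $V$. First, \eqref{eq: norm} with $\tau = 2^{-l}/k$ and $b^2 = \theta_l/k^3$ gives
$$
\sigma^2 \E_\nu \|Bx\|_2^2 \lesssim l^2 \big( 4^{-l} D(\nu) + 4^l \theta_l \, p \big).
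$$
Second, \eqref{eq: squares} with $c_i = k^3 r_i^2/\theta_l$ for $i \in J_l$, and $c_i = 0$ otherwise, gives
$$
k \sigma^2 \E_\nu \sum_i x_i^2 r_i^2 \lesssim l^2 \theta_l \big( D(\nu) + p \big).
$$
Third, this bound and \eqref{eq: box} give
$$
k \E_\nu \|\Delta B y\|_2^2
\lesssim 4^l k \sigma^2 \E_\nu \sum_i x_i^2 r_i^2 + l^2 k \E_\nu \|d\|_2^2
\lesssim l^4 4^{-l} \big( D(\nu) + p \big).
$$
Thus $\E_\nu V \lesssim 2^{-l} (D(\nu) + p)$ for every $\nu$, and Step~3 applies with $\lambda_0 = c \, 2^{l/2}$
and $v_0 = C 2^{-l} p$. By \eqref{eq: Herbst} and \eqref{eq: Gibbs},
\begin{equation}\label{eq: first sum}
\E_\nu H - \E H \le \frac{p}{\lambda_0} + 6 v_0 \lambda_0 \lesssim 2^{-l/2} p \qquad \text{for } D(\nu) \le p.
\end{equation}

\medskip
{\bf Step 7: the large eigenvalues.}
In this step $D(\nu) \le p$. By the definition of $P_l$, we have $\|P_l e_i\|_2 \le 2^{l+1} k r_i$. Hence
\begin{equation}\label{eq: projection}
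\|P_l\|_\HS^2 \lesssim 4^l p, \qquad \|P_l e_i\|_2^2 \lesssim 4^l \theta_l / k \quad \text{for } i \in J_l.
\end{equation}
Applying \eqref{eq: norm} to $P_l$ with $\tau=1$, we get
$\E_\nu \|P_l z^l\|_2^2 \lesssim kp + 16^l \theta_l \, kp \lesssim kp$. Therefore
\begin{equation}\label{eq: third sum}
\E_\nu |\ip{A_l z^l}{z^l}| \le \frac{2^{-l}}{k} \E_\nu \|P_l z^l\|_2^2 \lesssim 2^{-l} p, \qquad l \ge 0.
\end{equation}

For the mixed terms, let $l \ge 1$ and $v = A_l y^l$. We use \eqref{eq: PAC} with
$$
\xi = z^l, \qquad B = 2^{l/2} k^{-1/2} P_l, \qquad w = \pm \sqrt{k} \, v.
$$
Its left side is $\pm 2^{l/2} \E_\nu \ip{v}{z^l}$, and we check that each term on its right side is $\lesssim p$.
By \eqref{eq: norm} with $\tau = 1/k$, we have $\E_\nu \|w\|_2^2 = k \E_\nu \|v\|_2^2 \lesssim p$.
By \eqref{eq: projection}, the last term is $\lesssim 64^l \theta_l \, p \le p$.
For the remaining term, note that $B^\tran w = \pm 2^{l/2} v$. We apply \eqref{eq: box} to the matrix $A_l$ and the vector $y^l$,
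and obtain
\begin{align*}
\frac{1}{k} \sum_{i \in J_l} \E_\nu \varphi_{\theta_l} (2^{l/2} k v_i)
&\lesssim 2^l \theta_l \, k \E_\nu \|v\|_2^2 + 2^l k \E_\nu \|d\|_2^2
+ 4^l k^3 \sum_{i \in J_l} (2^l \sigma r_i)^4 \\
&\lesssim \big( 2^l \theta_l + l^2 2^{-l} + l^4 64^l \theta_l \big) p \lesssim p.
\end{align*}
Here we used $\sum_{i \in J_l} r_i^4 \le \theta_l \, p / k^5$. We have shown that
\begin{equation}\label{eq: second sum}
|\E_\nu \ip{A_l y^l}{z^l}| \lesssim 2^{-l/2} p.
\end{equation}

\medskip
{\bf Step 8: conclusion.}
The bounds \eqref{eq: truncation}, \eqref{eq: third sum} and \eqref{eq: second sum} hold for $\mu$ as well as for $\nu$.
We combine them with \eqref{eq: first sum} and sum over $l$ in \eqref{eq: decomposition}. This proves \eqref{eq: goal}.

Now let $A \ne 0$ be any symmetric matrix. Suppose that the event $\{X^\tran A X - \E X^\tran A X > t\}$ has
probability $e^{-q} > 0$, and let $\nu$ be $\mu$ conditioned on this event. Then $D(\nu) = q \le p := \max(q,1)$.
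The matrix $A/(k\|A\| + k \|A\|_\HS/\sqrt{p})$ satisfies \eqref{eq: normalization}, so \eqref{eq: goal} gives
$$
t \lesssim k p \|A\| + k \sqrt{p} \, \|A\|_\HS.
$$
Thus $q + 1 \ge p \ge c m$, where $m$ is the minimum in the statement of the theorem.
The same applies to $-A$. The two-sided tail is therefore at most $\min(1, 2e^{1-cm}) \le 2 e^{-cm/3}$, as required.
\end{proof}

\section{Sub-gaussian concentration}

As in \cite[Section~2]{RV}, the bound for quadratic forms leads to concentration of Euclidean norms.
Our coordinates may be correlated, so we replace the assumption of unit variances by a lower bound on the covariance matrix.

\begin{theorem}[Concentration of the norm]\label{thm: norm}
Let $X$ satisfy the assumptions of Theorem~\ref{thm: main}, and suppose that $\E X X^\tran \succeq I$.
Let $A$ be a real $m \times n$ matrix, and put $h = (\E \|AX\|_2^2)^{1/2}$. Then for every $t \ge 0$,
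$$
\Pr{ \big| \|AX\|_2 - h \big| > t } \le 2 \exp \Big( - \frac{c t^2}{k^2 K^4 \|A\|^2} \Big).
$$
If $\E X X^\tran = I$, then $h = \|A\|_\HS$.
\end{theorem}

\begin{proof}
The covariance assumption gives $K \ge 1$ and $h \ge \|A\|_\HS$. Hence $\|A^\tran A\|_\HS \le h \|A\|$.
On the event in question,
$$
\big| X^\tran A^\tran A X - h^2 \big| = \big| \|AX\|_2 - h \big| \, \big( \|AX\|_2 + h \big) > \max(th, t^2).
$$
Apply Theorem~\ref{thm: main} to $A^\tran A$ at this level.
Both terms in the minimum are at least $t^2/(k^2 K^4 \|A\|^2)$.
\end{proof}

\subsection{Unequal weights}

If only a few inputs are heavily used, it is wasteful to charge every coordinate with the largest multiplicity.
Because Theorem~\ref{thm: main} depends on $k$ and $K$ only through $kK^2$, it implies a version with the weights
of Finner's inequality \cite{F}.

\begin{corollary}[Weighted version]
Let $X$ be given by \eqref{eq: read} with independent $U_j$, and let $\E X_i = 0$ and $\|X_i\|_{\psi_2} \le K_i$, where $K_i>0$.
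Suppose that numbers $k_i \ge 1$ satisfy $\sum_{i : \, j \in I_i} 1/k_i \le 1$ for every $j$.
Put $\Gamma = \diag(K_i \sqrt{k_i})$. Then for every real $n \times n$ matrix $A$ and every $t \ge 0$,
$$
\Pr{ |X^\tran A X - \E X^\tran A X| > t }
\le 2 \exp \Big[ -c \min \Big( \frac{t^2}{\|\Gamma A \Gamma\|_\HS^2}, \frac{t}{\|\Gamma A \Gamma\|} \Big) \Big].
$$
\end{corollary}

\begin{proof}
Let $k = \max_i k_i$ and $N_i = \lceil k/k_i \rceil \le 2k/k_i$. Form a vector $X'$ by listing, for each $i$, the variable
$\sqrt{k/(N_i k_i)} \, X_i/K_i$ exactly $N_i$ times. Each input is used by at most $2k$ coordinates of $X'$,
and their sub-gaussian norms are at most $1$.
Let $L$ be the matrix whose $i$-th row equals $N_i^{-1/2}$ on the $i$-th group of coordinates and vanishes elsewhere.
Then $LL^\tran = I$ and $X = k^{-1/2} \Gamma L X'$.
Apply Theorem~\ref{thm: main} to $X'$ and the matrix $k^{-1} L^\tran \Gamma A \Gamma L$,
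whose two norms are those of $\Gamma A \Gamma$ divided by $k$.
\end{proof}

\section{Two applications}

The first application concerns statistics computed from the rows and columns of one random matrix.
They may be medians, maxima or indicators, since no regularity is required of them.

\begin{corollary}[Row and column statistics]
Let $U$ be an $m \times n$ random matrix with independent entries. Let $X_i$ be a function of its $i$-th row and $Y_j$
a function of its $j$-th column, all with mean zero and sub-gaussian norm at most $K$.
Then for every real $m \times n$ matrix $A$ and every $t \ge 0$,
$$
\Pr{ |X^\tran A Y - \E X^\tran A Y| > t }
\le 2 \exp \Big[ -c \min \Big( \frac{t^2}{K^4 \|A\|_\HS^2}, \frac{t}{K^2 \|A\|} \Big) \Big].
$$
The same holds with $Y = X$ if $U$ is symmetric, with independent entries on and above the diagonal.
\end{corollary}

\begin{proof}
Each entry lies in one row and one column, so $(X,Y)$ is a read-$2$ family. Apply Theorem~\ref{thm: main} to the matrix
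$\left[ \begin{smallmatrix} 0 & A \\ 0 & 0 \end{smallmatrix} \right]$.
In the symmetric case, $X$ itself is a read-$2$ family.
\end{proof}

In the second application the inputs are not independent, and we use the general form of Theorem~\ref{thm: main}.

\begin{corollary}[Random permutations]\label{cor: permutations}
Let $\pi$ be a uniformly random permutation of $[N]$. Let $X_i$ be a function of $(\pi(j))_{j \in I_i}$,
where each $j$ lies in at most $k$ of the sets $I_1,\ldots,I_n$.
If $\E X_i = 0$ and $\|X_i\|_{\psi_2} \le K$, then the conclusion of Theorem~\ref{thm: main} holds with $2k$ in place of $k$.
\end{corollary}

\begin{proof}
We need \eqref{eq: Shearer} with constant $2k$. It is the entropy form of an inequality of Barthe, Cordero-Erausquin,
Ledoux and Maurey \cite{BCLM}, and we include the argument.

For a density $\rho$ on the symmetric group and $T \subseteq [N]$, let $\rho_T$ be its conditional expectation given
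$(\pi(j))_{j \in T}$. Thus $\rho_T(\pi)$ is the average of $\rho(\pi g)$ over the permutations $g$ that fix $T$ pointwise.
Let $\mathcal{L} f(\pi) = \sum_\tau (f(\pi\tau) - f(\pi))$, where $\tau$ runs over all transpositions.
This operator commutes with right translations, and hence with the map $\rho \mapsto \rho_T$.
Differentiating the entropy along its semigroup gives
$$
\E \rho \log \rho = \int_0^\infty \sum_\tau \mathcal{J}_\tau (e^{t\mathcal{L}} \rho) \, dt,
\qquad
\mathcal{J}_\tau(\rho) = \frac12 \E \big( \rho(\pi\tau) - \rho(\pi) \big) \log \frac{\rho(\pi\tau)}{\rho(\pi)}.
$$
Let $\mathcal{T}$ be the set of transpositions that move a point of $T$.
We have $\mathcal{J}_\tau(\rho_T) = 0$ for $\tau \notin \mathcal{T}$.
Each $\mathcal{J}_\tau$ is nonnegative and convex, and $\mathcal{T}$ is invariant under conjugation by the permutations $g$ above.
Hence $\sum_\tau \mathcal{J}_\tau(\rho_T) \le \sum_{\tau \in \mathcal{T}} \mathcal{J}_\tau(\rho)$.

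For $T = \bigcup_{i \in S} I_i$, a given transposition lies in $\mathcal{T}$ with probability at most $2k\delta$.
Averaging over $S$ and integrating along the semigroup, we get
$\E_S \E \rho_T \log \rho_T \le 2k\delta \, \E \rho \log \rho$.
Taking $\rho = (d\nu/d\mu)(X)$ and using the data processing inequality, we obtain \eqref{eq: Shearer} with constant $2k$.
\end{proof}

\begin{remark}
As a special case, take scores $s_1,\ldots,s_n$ with $\sum_j s_j = 0$ and $\frac1n \sum_j \exp(s_j^2/K^2) \le 2$.
Corollary~\ref{cor: permutations} shows that $\sum_{i,j} a_{ij} s_{\pi(i)} s_{\pi(j)}$ satisfies Hanson-Wright inequality
with parameter $K$. The approach through convex concentration for sampling without replacement \cite{A} has
$\max_j |s_j|$ in this role. For the normal scores used in rank tests, $K$ is bounded, while the maximum is of order $\sqrt{\log n}$.
\end{remark}

\begin{thebibliography}{99}

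\bibitem{A} R. Adamczak, \emph{A note on the Hanson-Wright inequality for random vectors with dependencies}, Electron. Commun. Probab. 20 (2015); arXiv:1409.8457.

\bibitem{AKPS} R. Adamczak, M. Kotowski, B. Polaczyk, M. Strzelecki, \emph{A note on concentration for polynomials in the Ising model}, Electron. J. Probab. 24 (2019); arXiv:1809.03187.

\bibitem{ALM} R. Adamczak, R. Lata{\l}a, R. Meller, \emph{Hanson-Wright inequality in Banach spaces}, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020); arXiv:1811.00353.

\bibitem{AP} R. Adamczak, B. Polaczyk, \emph{Concentration inequalities for some negatively dependent binary random variables}, arXiv:2108.12636.

\bibitem{Ade} I. Aden-Ali, \emph{On the injective norm of sums of random tensors and the moments of Gaussian chaoses}, arXiv:2503.10580.

\bibitem{AC} J.-Y. Audibert, O. Catoni, \emph{Robust linear least squares regression}, Ann. Statist. 39 (2011), 2766--2794.

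\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey, \emph{Correlation and Brascamp-Lieb inequalities for Markov semigroups}, Int. Math. Res. Not. (2011), 2177--2216.

\bibitem{BMM} W. Bednorz, R. Martynek, R. Meller, \emph{A Gaussian chain rule proof of the Banach space Hanson Wright bound}, arXiv:2609.23147.

\bibitem{Cat} O. Catoni, \emph{Challenging the empirical mean and empirical variance: a deviation study}, Ann. Inst. Henri Poincar\'e Probab. Stat. 48 (2012), 1148--1185.

\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer, \emph{Some intersection theorems for ordered sets and graphs}, J. Combin. Theory Ser. A 43 (1986), 23--37.

\bibitem{F} H. Finner, \emph{A generalization of H\"older's inequality and some probability inequalities}, Ann. Probab. 20 (1992), 1893--1901.

\bibitem{GLSS} D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, \emph{A tail bound for read-$k$ families of functions}, Random Structures Algorithms 47 (2015), 99--108.

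\bibitem{GSS} F. G\"otze, H. Sambale, A. Sinulis, \emph{Higher order concentration for functions of weakly dependent random variables}, Electron. J. Probab. 24 (2019); arXiv:1801.06348.

\bibitem{HW} D. L. Hanson, F. T. Wright, \emph{A bound on tail probabilities for quadratic forms in independent random variables}, Ann. Math. Statist. 42 (1971), 1079--1083.

\bibitem{HKZ} D. Hsu, S. Kakade, T. Zhang, \emph{A tail inequality for quadratic forms of subgaussian random vectors}, Electron. Commun. Probab. 17 (2012), no. 52.

\bibitem{HT} H. Huang, K. Tikhomirov, \emph{On dimension-dependent concentration for convex Lipschitz functions in product spaces}, Electron. J. Probab. 28 (2023).

\bibitem{L} M. Ledoux, \emph{The concentration of measure phenomenon}, Amer. Math. Soc., 2001.

\bibitem{PW} Y. Polyanskiy, Y. Wu, \emph{Strong data-processing inequalities for channels and Bayesian networks}, arXiv:1508.06025.

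\bibitem{RV} M. Rudelson, R. Vershynin, \emph{Hanson-Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. 18 (2013), no. 82; arXiv:1306.2872.

\bibitem{RZ} D. Russo, J. Zou, \emph{How much does your data exploration overfit? Controlling bias via information usage}, IEEE Trans. Inform. Theory 66 (2020), 302--323.

\bibitem{Sam} A. Samorodnitsky, \emph{On the entropy of a noisy function}, IEEE Trans. Inform. Theory 62 (2016), 5446--5464.

\bibitem{W} F. T. Wright, \emph{A bound on tail probabilities for quadratic forms in independent random variables whose distributions are not necessarily symmetric}, Ann. Probab. 1 (1973), 1068--1070.

\bibitem{ZXDH} M. Zou, J. Xu, P. Ding, F. Han, \emph{Decoupling and randomization for double-indexed permutation statistics}, arXiv:2601.20018.

\bibitem{Sharp} \emph{A sharp Hanson-Wright inequality by diagonal tilting}, preprint, arXiv:2612.51047.

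\end{thebibliography}

\end{document}
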